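# A Short Convergence Proof for ℓ₁-Regularized Maximum Entropy Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the analysis by Dudík, Phillips and Schapire of maximum entropy (maxent) density estimation on a finite space with ℓ₁ regularization. Their longest argument shows that a sequential-update algorithm minimizes the regularized log loss, given finitely many features with values in $[0,1]$ and strictly positive regularization parameters. We prove this theorem under the same hypotheses by summing one scalar inequality over the features. The proof needs no duality, optimality conditions, limit points, derivatives or recurrences. It also covers their parallel-update algorithm, for nonnegative features summing to at most one. Its starting identity gives their performance guarantee in one line, although there we only condense the original argument. Finally, we bound the optimization error of the sequential-update algorithm in terms of the number of iterations, the size of the space and the smallest regularization parameter, with no dependence on the number of features.

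## 1 Introduction

Maxent, which goes back to Jaynes [5], estimates a distribution by the one of largest entropy among those consistent with the observed averages of some features. Dudík, Phillips and Schapire [3] studied the version in which consistency is required only up to a tolerance. This amounts to minimizing an ℓ₁-regularized log loss over Gibbs distributions. They proved three theorems. The first says that if the tolerances cover the sampling errors, then the minimizer competes with every Gibbs distribution of small weight norm. The second and third say that if the tolerances are positive, then a sequential-update and a parallel-update algorithm drive the regularized loss to its minimum.

In this paper, we prove all three from the definitions, with their original hypotheses and numbering. Our main concern is Theorem 2, whose proof contains most of the technical work of [3]. The proof of Theorem 1 was already only a few lines long. We shorten it, but claim no new idea for it.

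The original proof of Theorem 2 splits every weight into positive and negative parts and rewrites the update as a constrained problem in two variables. It shows that the value of this problem is continuous, extracts a convergent subsequence, verifies the Kuhn-Tucker conditions at the limit, and concludes by duality. We replace all of this by one observation: *an iteration that makes little progress starts from a nearly optimal point.* The algorithm does at least as well as a short move of any one weight toward its value in a competing vector. By convexity, a bound on the benefit of that short move also bounds the benefit of the full move. Adding over the weights finishes the argument.

Previous work offers several other routes. The journal paper [4] handles more general regularizers by unifying techniques from information geometry with those based on compactness. Razaviyayn, Hong and Luo [9] give a short limit-point analysis of greedy minimization of coordinatewise upper bounds. To obtain Theorem 2 that way, one finds a limit point, passes to the limit in the upper bound, matches directional derivatives, and goes from coordinatewise stationarity to stationarity and then to global optimality. None of these steps occurs below.

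Closest to our proof are the analyses of Richtárik and Takáč [10] and Mairal [7], which use a technique of Nesterov [8]. The idea of testing a step toward a competitor, at the price of a quadratic error, is taken from this line of work. Those analyses assume Lipschitz gradients, move all coordinates by a common fraction, optimize that fraction by cases, and solve a nonlinear recurrence, obtaining $O(1/t)$ rates. Our argument is a pared-down relative. Each coordinate gets its own explicit fraction, and the recurrence is replaced by the fact that the progress per iteration tends to zero.

Section 2 states the identity on which everything rests, and Section 3 applies it to the target distribution. Section 4 contains the convergence proof, which carries over to parallel updates in Section 5. In the last section, we show that using a separate fraction for each coordinate also yields an $O(1/\sqrt t)$ bound for sequential updates that does not involve the number of features. Karimireddy, Koloskova, Stich and Jaggi [6] obtain a faster dimension-free rate for greedy coordinate descent, modified so that weights cannot cross zero. Our bound is for the algorithm of [3] as it stands.

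## 2 Maximum Entropy and the Regularized Log Loss

Let $X$ be a finite set, let $\pi$ be a distribution on $X$, and let $\tilde\pi$ be the empirical distribution of a sample. We are given features $f_1,\dots,f_n:X\to\mathbb R$, collected in a vector $f$, and parameters $\beta_1,\dots,\beta_n\ge0$, the smallest of which is $\beta_{\min}$. We write $p[g]$ for the expectation of $g$ under a distribution $p$.

A weight vector $\lambda\in\mathbb R^n$ defines the Gibbs distribution
$$q_\lambda(x)=\frac{e^{\lambda\cdot f(x)}}{Z_\lambda},\qquad Z_\lambda=\sum_{x\in X}e^{\lambda\cdot f(x)}.$$
Its log loss on $p$ is
$$L_p(\lambda)=-p[\ln q_\lambda]=\ln Z_\lambda-\lambda\cdot p[f].$$
The objective of regularized maxent is
$$L(\lambda)=L_{\tilde\pi}(\lambda)+\sum_j\beta_j|\lambda_j|.$$
Minimizing $L$ is dual to maximizing entropy subject to $|p[f_j]-\tilde\pi[f_j]|\le\beta_j$ for all $j$ [3], but we will not use this fact. Because log loss is nonnegative,
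$$L(\lambda)\ge\beta_{\min}\|\lambda\|_1. \tag{1}$$
In particular, the continuous function $L$ has a minimum when $\beta_{\min}>0$.

The difference $L_{\tilde\pi}-L_p$ is linear in $\lambda$. Thus, for every distribution $p$,
$$L(\lambda)=L_p(\lambda)+\sum_jV_j^p(\lambda_j),\qquad\text{where}\quad V_j^p(a)=\beta_j|a|+\big(p[f_j]-\tilde\pi[f_j]\big)a. \tag{2}$$
Each $V_j^p$ is a convex function of one real variable. We will use Eq. (2) first with $p$ equal to the target distribution, and then with $p$ equal to the algorithm's current estimate.

Besides convexity, we need two elementary inequalities. One is $\ln(1+x)\le x$ for $x>-1$. The other is $e^\delta-1\le\delta+\delta^2$ for $|\delta|\le1$, which holds because $\sum_{k\ge2}1/k!<1$.

## 3 Bounding the True Log Loss

We begin with the performance guarantee. The features may be arbitrary here, and the $\beta_j$ may vanish.

**Theorem 1.** *Suppose that $|\pi[f_j]-\tilde\pi[f_j]|\le\beta_j$ for all $j$, and that $\hat\lambda$ minimizes $L$. Then every $\lambda^*\in\mathbb R^n$ satisfies*
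$$L_\pi(\hat\lambda)\le L_\pi(\lambda^*)+2\sum_j\beta_j|\lambda_j^*|.$$

*Proof.* The hypothesis gives $0\le V_j^\pi(a)\le2\beta_j|a|$, so by Eq. (2),
$$L_\pi(\hat\lambda)\le L(\hat\lambda)\le L(\lambda^*)\le L_\pi(\lambda^*)+2\sum_j\beta_j|\lambda^*_j|.\qquad\square$$

The sample-size bounds of [3] follow exactly as they do there, by choosing the $\beta_j$ so that the hypothesis holds with high probability.

## 4 Sequential Updates and a Short Convergence Proof

In this section, the features take values in $[0,1]$. We first derive the algorithm of [3], which follows the approach of Collins, Schapire and Singer [1].

Let $\mathbf e_j$ be the $j$th unit vector. Adding $\delta$ to $\lambda_j$ multiplies $Z_\lambda$ by $q_\lambda[e^{\delta f_j}]$. By convexity of the exponential, $e^{\delta f_j}\le1+(e^\delta-1)f_j$. Therefore
$$L(\lambda+\delta\mathbf e_j)-L(\lambda)\le F_j(\lambda,\delta), \tag{3}$$
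where
$$F_j(\lambda,\delta)=-\delta\,\tilde\pi[f_j]+\ln\big(1+(e^\delta-1)q_\lambda[f_j]\big)+\beta_j\big(|\lambda_j+\delta|-|\lambda_j|\big).$$
The algorithm, shown in Figure 1, takes the step for which this bound is smallest. When $\beta_{\min}>0$ such a step exists, because Eqs. (1) and (3) show that $F_j(\lambda,\delta)\to\infty$ as $|\delta|\to\infty$.

> Set $\lambda_1=0$. For $t=1,2,\dots$:
>
> - choose any pair $(j,\delta)$ minimizing $F_j(\lambda_t,\delta)$;
> - set $\lambda_{t+1}=\lambda_t+\delta\mathbf e_j$.

**Fig. 1.** The sequential-update algorithm of [3].

**Theorem 2.** *If every $f_j$ takes values in $[0,1]$ and every $\beta_j$ is positive, then the iterates of Figure 1 satisfy*
$$\lim_{t\to\infty}L(\lambda_t)=\min_\lambda L(\lambda).$$

*Proof.* Let $\Delta_t=L(\lambda_t)-L(\lambda_{t+1})$. By Eq. (3) and the choice of step,
$$-\Delta_t\le F_j(\lambda_t,\delta)\qquad\text{for all } j \text{ and }\delta. \tag{4}$$
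Taking $\delta=0$ shows that $L(\lambda_t)$ is nonincreasing. By Eq. (1), it follows that $\Delta_t\to0$ and that $\|\lambda_t\|_1$ is bounded.

Fix $t$, and abbreviate $\lambda=\lambda_t$, $q=q_\lambda$ and $V_j=V_j^q$. For $|\delta|\le1$, the logarithm in $F_j$ is at most $(e^\delta-1)q[f_j]\le\delta q[f_j]+\delta^2$. So Eq. (4) gives
$$V_j(\lambda_j)-V_j(\lambda_j+\delta)\le\Delta_t+\delta^2\qquad\text{for }|\delta|\le1. \tag{5}$$

Now take any $u\in\mathbb R^n$ and $h\in(0,1]$, and let $d_j=|u_j-\lambda_j|$. Move $\lambda_j$ the fraction $\theta_j=h/(h+d_j)$ of the way to $u_j$. This move has length $\theta_jd_j\le h$. By convexity, it lowers $V_j$ by at least $\theta_j\big(V_j(\lambda_j)-V_j(u_j)\big)$. Hence Eq. (5) yields
$$V_j(\lambda_j)-V_j(u_j)\le\frac{\Delta_t}{\theta_j}+\theta_jd_j^2\le\Delta_t+d_j\Big(\frac{\Delta_t}h+h\Big). \tag{6}$$

Also, $L_q(\lambda)-L_q(u)=q[\ln(q_u/q)]\le q[q_u/q-1]=0$. Adding this to the sum of Eq. (6) over $j$, and using Eq. (2) with $p=q$, we obtain
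$$L(\lambda_t)-L(u)\le n\Delta_t+\|\lambda_t-u\|_1\Big(\frac{\Delta_t}h+h\Big).$$
Letting $t\to\infty$ and then $h\to0$ gives $\lim_tL(\lambda_t)\le L(u)$ for every $u$. $\square$

## 5 Parallel Updates

The second algorithm of [3] is a regularized form of iterative scaling [2]. As in [3], the features are normalized so that $f_j\ge0$ and $\sum_jf_j\le1$. Define
$$G_j(\lambda,\delta)=-\delta\,\tilde\pi[f_j]+(e^\delta-1)q_\lambda[f_j]+\beta_j\big(|\lambda_j+\delta|-|\lambda_j|\big).$$
The algorithm, shown in Figure 2, minimizes all of these functions at once. The minima exist when $\beta_{\min}>0$, since $G_j\ge F_j$.

> Set $\lambda_1=0$. For $t=1,2,\dots$:
>
> - for every $j$, choose $\delta_j$ minimizing $G_j(\lambda_t,\cdot)$;
> - set $\lambda_{t+1}=\lambda_t+(\delta_1,\dots,\delta_n)$.

**Fig. 2.** The parallel-update algorithm of [3].

**Theorem 3.** *If the features are nonnegative with $\sum_jf_j\le1$, and every $\beta_j$ is positive, then the iterates of Figure 2 satisfy*
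$$\lim_{t\to\infty}L(\lambda_t)=\min_\lambda L(\lambda).$$

*Proof.* Convexity of the exponential, with weight $f_k(x)$ on $\delta_k$ and the remaining weight on $0$, gives
$$\exp\Big(\sum_k\delta_kf_k\Big)\le1+\sum_k(e^{\delta_k}-1)f_k.$$
Take expectations under $q_{\lambda_t}$, take logarithms, and apply $\ln(1+x)\le x$. This gives
$$L(\lambda_{t+1})-L(\lambda_t)\le\sum_kG_k(\lambda_t,\delta_k).$$
Each term is at most $G_k(\lambda_t,0)=0$, and the $j$th term is at most $G_j(\lambda_t,\delta)$ for every $\delta$. So Eq. (4) holds with $G_j$ in place of $F_j$. The proof of Theorem 2 now applies unchanged, since it derived Eq. (5) by first bounding $F_j$ by $G_j$. $\square$

## 6 Bounding the Number of Iterations

Sequential updates are meant for very large feature sets, so it is natural to ask whether the term $n\Delta_t$ in Section 4 can be avoided. It can, because only nonzero weights need contribute to it. The favorable behavior of zero weights is also exploited in [6].

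**Theorem 4.** *If every $f_j$ takes values in $[0,1]$ and every $\beta_j$ is positive, then for each positive integer $T\ge\ln|X|$, the iterates of Figure 1 satisfy*
$$L(\lambda_{T+1})-\min_\lambda L(\lambda)\le\frac{4(\ln|X|)^{3/2}}{\beta_{\min}\sqrt T}.$$

*Proof.* We have $0\le L(\lambda_t)\le L(0)=\ln|X|$, so we may assume $|X|\ge2$. In the proof of Theorem 2, let $u$ minimize $L$, and put $\varepsilon_t=L(\lambda_t)-L(u)$. By Eq. (1), $\|\lambda_t-u\|_1\le D$, where $D=2\ln|X|/\beta_{\min}$.

Suppose that $\lambda_j=0$ at iteration $t$. The function $V_j$ vanishes at zero and is linear on each side of zero. So Eq. (5) with $\delta=h\operatorname{sign}(u_j)$ gives
$$V_j(0)-V_j(u_j)=\frac{d_j}h\big(V_j(0)-V_j(\delta)\big)\le d_j\Big(\frac{\Delta_t}h+h\Big).$$
This is Eq. (6) without the additive term $\Delta_t$. Fewer than $t$ coordinates of $\lambda_t$ are nonzero, so summing over $j$ as before yields
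$$\varepsilon_t\le t\Delta_t+D\Big(\frac{\Delta_t}h+h\Big).$$
Since $\Delta_t=\varepsilon_t-\varepsilon_{t+1}$, this can be written as
$$t\varepsilon_{t+1}-(t-1)\varepsilon_t\le D\Big(\frac{\Delta_t}h+h\Big).$$
Summing over $t=1,\dots,T$ and using $\sum_t\Delta_t\le\ln|X|$, we get
$$T\varepsilon_{T+1}\le D\Big(\frac{\ln|X|}h+Th\Big).$$
The choice $h=\sqrt{\ln|X|/T}$, which lies in $(0,1]$, completes the proof. $\square$

The performance guarantee therefore extends to the distribution computed after finitely many iterations.

**Corollary 1.** *In the setting of Theorem 4, suppose also that $|\pi[f_j]-\tilde\pi[f_j]|\le\beta_j$ for all $j$. Then every $\lambda^*\in\mathbb R^n$ satisfies*
$$L_\pi(\lambda_{T+1})\le L_\pi(\lambda^*)+2\sum_j\beta_j|\lambda_j^*|+\frac{4(\ln|X|)^{3/2}}{\beta_{\min}\sqrt T}.$$

*Proof.* In the proof of Theorem 1, replace $\hat\lambda$ by $\lambda_{T+1}$ and use Theorem 4 for the middle inequality. $\square$

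## References

1. M. Collins, R. E. Schapire, and Y. Singer. Logistic regression, AdaBoost and Bregman distances. *Machine Learning*, 48:253–285, 2002.
2. J. N. Darroch and D. Ratcliff. Generalized iterative scaling for log-linear models. *Annals of Mathematical Statistics*, 43:1470–1480, 1972.
3. M. Dudík, S. J. Phillips, and R. E. Schapire. Performance guarantees for regularized maximum entropy density estimation. In *Proceedings of COLT*, 2004.
4. M. Dudík, S. J. Phillips, and R. E. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *Journal of Machine Learning Research*, 8:1217–1260, 2007.
5. E. T. Jaynes. Information theory and statistical mechanics. *Physical Review*, 106:620–630, 1957.
6. S. P. Karimireddy, A. Koloskova, S. U. Stich, and M. Jaggi. Efficient greedy coordinate descent for composite problems. In *Proceedings of AISTATS*, 2019. arXiv:1810.06999.
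7. J. Mairal. Optimization with first-order surrogate functions. In *Proceedings of ICML*, 2013. arXiv:1305.3120.
8. Yu. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140:125–161, 2013.
9. M. Razaviyayn, M. Hong, and Z.-Q. Luo. A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM Journal on Optimization*, 23:1126–1153, 2013. arXiv:1209.2385.
10. P. Richtárik and M. Takáč. Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Mathematical Programming*, 144:1–38, 2014. arXiv:1107.2848.
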